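# Nonstationary Generalized Linear Bandits with Optimal Regret at Constant Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider generalized linear bandits (GLBs) in which the unknown parameter and the feasible actions both change over time. Lee and Oh (2026) gave an algorithm for this problem whose per-round computation and memory do not grow with time. It forgets at a single rate, and with $\Gamma_T$ change points in $T$ rounds its regret bound is of order $\Gamma_T^{1/3}T^{2/3}$. We show that the minimax rate is attainable at constant cost. Our algorithm, `Radix-GLB`, has regret $\widetilde O\big(c_\mu^{-1/2}d\sqrt{(\Gamma_T+1)T}\big)$ with high probability, even when action sets and parameters are chosen adaptively. Here $d$ is the dimension and $c_\mu$ is the smallest slope of the link. The algorithm stores $O(d^2\log d)$ machine words and updates them with $O(d^3)$ operations per round. Under drift with path length $P_T$, it also attains the optimal dependence $P_T^{1/3}T^{2/3}$.

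The main tool is a positional number system for matrices. It stores the second-order statistics of nested windows at all time scales in nearly the space of a single one. The same tool gives polylogarithmic adaptive regret for exp-concave online learning without the usual $\log T$ overhead in time and memory. A lower bound shows that the dependence of our memory on $T$ is optimal.

## 1 Introduction

In a nonstationary GLB, the learner receives an action set $\mathcal X_t\subset\mathbb R^d$ in each round, plays some $x_t\in\mathcal X_t$, and observes a reward with mean $\mu(x_t^\top\theta_t^\star)$. The link $\mu$ is known, while the parameter $\theta_t^\star$ is unknown and moves. The model describes recommendation and pricing systems in which both inventory and preferences evolve. Movement is measured by the number of changes $\Gamma_T$ or by the path length $P_T$.

Such systems run for a long time, so the cost of a round should not grow with the horizon. Lee and Oh (2026) achieved this with discounted online mirror descent. Their regret bounds scale as $\Gamma_T^{1/3}T^{2/3}$ and $P_T^{1/4}T^{3/4}$, whereas the lower bounds scale as $\sqrt{\Gamma_TT}$ and $P_T^{1/3}T^{2/3}$. The earlier methods in Table 1 that reach these lower bounds maintain a growing number of base learners.

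**Table 1.** Leading regret terms, omitting logarithms. Costs show only the dependence on time, and each real number stored by earlier work counts as one word. "Fixed\*" marks an analysis that extends to varying action sets.

| Setting | Paper | Action sets | Regret | Computation per round | Memory |
|---|---|---|---|---|---|
| Piecewise | Wei and Luo (2021) | Fixed | $c_\mu^{-1}d\sqrt{\Gamma_TT}$ | Grows | $O(t\log t)$ |
| | Russac et al. (2021) | Varying | $c_\mu^{-1/3}d^{2/3}\Gamma_T^{1/3}T^{2/3}$ | Grows | $O(t)$ |
| | Wang et al. (2023) | Fixed\* | $d^{2/3}\Gamma_T^{1/3}T^{2/3}$ | Grows | $O(t)$ |
| | Lee and Oh (2026) | Varying | $c_\mu^{-1/3}d^{2/3}\Gamma_T^{1/3}T^{2/3}$ | $O(1)$ | $O(1)$ |
| | **Theorem 2** | Varying | $c_\mu^{-1/2}d\sqrt{\Gamma_TT}$ | $O(1)$ | $O(1)$ |
| Drifting | Wei and Luo (2021) | Fixed | $c_\mu^{-1}dP_T^{1/3}T^{2/3}$ | Grows | $O(t\log t)$ |
| | Hu et al. (2026), linear link | Varying | $d^{5/6}P_T^{1/3}T^{2/3}$ | Grows | $O(\log T)$ |
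| | Lee and Oh (2026) | Varying | $c_\mu^{-1/2}d^{3/4}P_T^{1/4}T^{3/4}$ | $O(1)$ | $O(1)$ |
| | **Theorem 3** | Varying | $c_\mu^{-1/2}d^{5/6}P_T^{1/3}T^{2/3}$ | $O(1)$ | $O(1)$ |

There is a reason to expect a trade-off. A large change must be noticed quickly, while a small change becomes visible only in a long window. Since the size of the next change is unknown, an optimal learner seems to need a separate estimator for every time scale. We therefore ask:

> *Does constant computation and memory force a nonstationary GLB algorithm to give up the minimax regret rate?*

We show that it does not.

**Technical difficulties.** The first difficulty is *ill-conditioning*. With changing action sets, the design matrix of a window can have condition number polynomial in $T$. Even a factor-two spectral approximation of such a matrix takes order $\log T$ bits per entry. Storing each window at low precision therefore fails.

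The second is *error accumulation*. Every observation changes the statistics of every open window. Rounding them after each update would destroy the long windows.

The third is *feedback*. The statistics compress well only while the estimator has small regret on every window, but the estimator is itself computed from the compressed statistics. The memory bound and the regret bound must be proved together.

**Contributions.**

- We construct a deterministic estimator with a second-order regret bound on every interval. It uses $O(d^3)$ operations per round and $O(d^2\log d)$ words (Theorem 1). It applies to arbitrary exp-concave losses.
- For piecewise-stationary GLBs we obtain regret $\widetilde O\big(c_\mu^{-1/2}d\sqrt{(\Gamma_T+1)T}\big)$, which is optimal in $d$, $\Gamma_T$ and $T$ up to logarithms (Theorem 2).
- For drifting GLBs the same algorithm has regret $\widetilde O\big(c_\mu^{-1/2}(d\sqrt T+d^{5/6}P_T^{1/3}T^{2/3})\big)$ (Theorem 3).
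- We show that polynomially sublinear regret requires $\Omega(d\log T)$ bits, even in stationary problems (Theorem 4).

## 2 Related Works

**Nonstationary parametric bandits.** Cheung et al. (2019) proved the lower bound $\Omega(d^{2/3}P_T^{1/3}T^{2/3})$ for linear rewards. For GLBs, Faury et al. (2021), Russac et al. (2021) and Wang et al. (2023) use discounted likelihood estimates, which revisit past data. Lee and Oh (2026) remove this cost by discounting the one-pass estimator of Zhang et al. (2025a). Wei and Luo (2021) reach the optimal exponents on a fixed action set and, unlike us, need no knowledge of the amount of change. Hu et al. (2026) obtain the optimal drift exponents in expectation for linear bandits with changing action sets, using logarithmically many base learners.

**Adaptive regret and its cost.** Hazan and Seshadhri (2009) obtain polylogarithmic regret on every interval for exp-concave losses with $O(\log T)$ copies of Online Newton Step. Related ensembles give dynamic regret of order $P_T^{2/3}T^{1/3}$ (Baby and Wang, 2021; Zhang et al., 2025b; Wang et al., 2026). Lu and Hazan (2022) identify their overhead as the main remaining problem. They reduce it to $O(\epsilon^{-1}\log\log T)$ copies at the price of a factor $T^\epsilon$ in regret. In streaming algorithms, Braverman et al. (2020) give a deterministic spectral sketch for sliding windows, whose number of words grows with the logarithm of the condition number.

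**Reductions and standard tools.** Our exploration rule is a variant of the gap-reweighted design of Zhu et al. (2022), which builds on Abe and Long (1999), Foster and Rakhlin (2020) and Foster et al. (2020). Combining these reductions with an adaptive-regret ensemble would give our exponents in $T$ at a growing cost. Our contribution is an estimator that gives them at constant cost.

The estimator uses several known devices:

- aligned windows (Daniely et al., 2015);
- a Gaussian-mixture potential, as in Abbasi-Yadkori et al. (2011) and van Erven and Koolen (2016), controlled through Blackwell's condition (Cesa-Bianchi and Lugosi, 2006);
- gradient correction and summation by parts (Cutkosky and Orabona, 2018; Cutkosky, 2020; see also Wang et al., 2026);
- interleaved copies to absorb delay (Weinberger and Ordentlich, 2002).

The new parts are the matrix digit representation and its joint analysis with the potential.

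## 3 Preliminaries

**Notations.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|v\|_H^2=v^\top Hv$, and $\preceq$ is the positive semidefinite order. The map $\operatorname{rd}_\varepsilon$ rounds each entry toward zero to a multiple of $\varepsilon$. We assume $T\ge d+3$, put $\Lambda=\lceil\log_2T\rceil$, and read $\log d$ as $\log(d+2)$. The notation $O(\cdot)$ hides universal constants. The notation $\widetilde O(\cdot)$ also hides logarithms and polynomial dependence on the constants $R$ and $S$ below.

### 3.1 Nonstationary Generalized Linear Bandit

In round $t$, the environment chooses a finite nonempty set $\mathcal X_t$ and a parameter $\theta_t^\star$. Both may depend on all earlier rounds. The learner sees $\mathcal X_t$ and draws $x_t\in\mathcal X_t$. The reward $r_t$ has density $\exp(rz-\psi(z))$ with respect to a fixed measure, where $z=x_t^\top\theta_t^\star$. Its mean is $\mu(z)=\psi'(z)$ and its variance is $\mu'(z)$. A known dispersion parameter can be absorbed by rescaling rewards.

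**Assumption 1 (Boundedness).** All actions have norm at most $1$, all parameters lie in $\Theta=\{\theta:\|\theta\|\le S\}$, and rewards lie in $[0,R]$.

**Assumption 2 (Slope of the link).** On $[-S,S]$ we have $0<c_\mu\le\mu'\le k_\mu$.

Since $\mu''$ is the third central moment of the reward, $|\mu''|\le R\mu'$ (Sawarni et al., 2024).

**Setting 1: Piecewise-stationary environment.** Change is measured by $\Gamma_T=\sum_{t<T}\mathbf 1\{\theta_{t+1}^\star\ne\theta_t^\star\}$.

**Setting 2: Drifting environment.** Change is measured by $P_T=\sum_{t<T}\|\theta_{t+1}^\star-\theta_t^\star\|$.

With $x_t^\star\in\arg\max_{x\in\mathcal X_t}x^\top\theta_t^\star$, the dynamic regret is
$$
\mathrm{Reg}_T=\sum_{t=1}^T\big(\mu(x_t^{\star\top}\theta_t^\star)-\mu(x_t^\top\theta_t^\star)\big).
$$

### 3.2 Cost Model

One exact real number can encode an entire history, so we measure memory in bits. Everything carried from one round to the next must be a bit string, and a *word* is $\Lambda$ bits.

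Within a round, the learner may read the action set and use $O(d^2)$ scratch numbers, which are then discarded. Arithmetic, comparison, rounding, evaluating $\sqrt{\cdot}$, $\exp$ or $\mu$, and drawing a uniform random number each count as one operation. So does reading or writing one stored integer.

## 4 Algorithm and Main Results

We first construct the estimator (Subsection 4.1) and the exploration rule (Subsection 4.2). We then give the regret bounds (Subsections 4.3 and 4.4) and the memory lower bound (Subsection 4.5).

### 4.1 The Radix Estimator

In each round, the estimator outputs $\theta_t\in\Theta$ and receives a vector $g_t$ with $\|g_t\|\le G$. Its parameters are
$$
D=d+1,\quad n=d+2,\quad J=1+\lfloor\log_\Lambda T\rfloor,\quad \lambda=128D\Lambda,\quad N=1+JD\Lambda,\quad \zeta=2^{-5\Lambda}.
$$
Let $\varepsilon$ be the largest power of two not exceeding $1/(128nN)$. Put $h_0=2\Lambda J\lambda$ and $h=Jh_0=O(d\log^4T)$.

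The estimator is built around a *core*. At step $k\le T$, the core outputs $p_k\in\mathbb R^D$ and receives $a_k\in(\zeta\mathbb Z)^D$. We call this input *admissible* if
$$
\|a_k\|\le\tfrac13\qquad\text{and}\qquad\langle a_k,p_k\rangle\le1 .
$$
The core aims to keep the sum of the inputs small, relative to their second moments, on every interval.

**Windows and their statistics.** Level $j\in\{1,\dots,J\}$ divides the steps into consecutive *windows* of length $\Lambda^{J-j}$. The current windows are nested. Level $j$ maintains an approximation $A_j$ of $\lambda I_n+\sum_iE(a_i)$, where the sum runs over the elapsed steps of its current window and
$$
E(a)=\begin{pmatrix}aa^\top&a\\a^\top&0\end{pmatrix}.
$$
For a symmetric matrix $A=\begin{pmatrix}H&b\\b^\top&c\end{pmatrix}$ with $H\succ0$, define
$$
s(A)=c-b^\top H^{-1}b,\qquad \Phi(A)=\exp\Big(\frac{\lambda-s(A)}8\Big)\det(H/\lambda)^{-1/4}.
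$$
Writing $H_j,b_j,c_j$ for the blocks of $A_j$, the core outputs
$$
p=\sum_{j=1}^J\Phi(A_j)H_j^{-1}b_j. \tag{1}
$$
Note that $\Phi(\lambda I)=1$. Also $s(A)=\min_v(v,-1)^\top A(v,-1)$, so
$$
A\preceq A'\quad\Longrightarrow\quad s(A)\le s(A')\ \text{ and }\ \Phi(A')\le\Phi(A). \tag{2}
$$

**Storing all windows as digits.** A counter written in base ten also stores its remainders modulo $10,100,1000,\dots$, at no extra cost. We use a matrix analogue in which the base adapts to the data. After $k$ steps, the core stores the exact *root*
$$
L_0=\zeta I,\qquad W_0=\zeta^2\sum_{i\le k}E(a_i),
$$
and one *digit* $(U_j,Z_j)$ per level. Both matrices of a digit have entries in $\varepsilon\mathbb Z$, and they are stored as variable-length integers. The matrices $A_j$ are decoded when needed by
$$
L_j=L_{j-1}U_j,\qquad W_j=U_j^\top W_{j-1}U_j-Z_j,\qquad A_j=L_j^{-\top}W_jL_j^{-1}. \tag{3}
$$
Adding $\zeta^2E(a)$ to $W_0$ adds exactly $E(a)$ to every $A_j$, with no change to any digit.

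**Encoding.** Given the pair $(L,W)$ of level $j-1$ and a target $A\succ0$ for level $j$, set $M=L^\top AL$. Compute $M^{-1}=FF^\top$ by Cholesky elimination, always pivoting on the largest remaining diagonal entry. The new digit is
$$
U=\operatorname{rd}_\varepsilon(F),\qquad Z=\operatorname{rd}_\varepsilon\big(U^\top(W-M)U\big)-n\varepsilon I. \tag{4}
$$

**Sweeping.** After receiving $a_k$, the core adds $\zeta^2E(a_k)$ to $W_0$. It then performs *sweep $k$*, which does the following for $j=1,\dots,J$.

1. Decode $W_j^-$ and $A_j^-$ from the updated root and the old digits.
2. If $\Lambda^{J-j}$ divides $k$, level $j$ *restarts* and its target is $\lambda I$. Otherwise its target is $A_j^-$, and it *overflows* if $\|W_j^-\|>16$.
3. If some level $i\le j$ has restarted or overflowed in this sweep, encode the target by (4), using the new pair $(L_{j-1},W_{j-1})$. Otherwise keep the old digit.
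4. Decode the new $A_j$ and compute its term in (1) for $p_{k+1}$.

Sweep $0$ starts from $W_0=0$, skips item 1, and restarts every level. It does not depend on data and is precomputed.

**From gradients to estimates.** Divide the rounds into batches of length $J$. Two copies of the core serve alternate batches, and each batch is one step of the serving copy. During the following batch, that copy performs its sweep, one level per round. It rounds each term of (1) by $\operatorname{rd}_\zeta$, obtaining a sum $\tilde p=(p',p'')\in\mathbb R^d\times\mathbb R$.

Throughout a batch, the serving copy outputs $\theta_t=Sw$, where
$$
w=\begin{cases}0,&\tilde p=0,\\ p'/p'',&\tilde p\ne0\text{ and }\|p'\|\le|p''|,\\ p'/\|p'\|,&\|p'\|>|p''|.\end{cases} \tag{5}
$$
Let $\bar g$ be the batch average of $\operatorname{rd}_\zeta(g_t/G)$. In the third case put $\tilde g=\bar g-\min\{0,\langle\bar g,w\rangle\}w$, and otherwise put $\tilde g=\bar g$. The input to the core is
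$$
a=\operatorname{rd}_\zeta(\tilde a),\qquad \tilde a=\tfrac15\big(-\tilde g,\langle\tilde g,w\rangle\big). \tag{6}
$$

**Theorem 1 (Interval regret at constant cost).** *The radix estimator uses $O(d^3)$ operations in every round and*
$$
O\big(d^2(1+\log d/\log\Lambda)\big)\le O(d^2\log d)
$$
*words of memory. Let $g_1,\dots,g_T$ be any vectors of norm at most $G$. For any interval $\mathcal I$ of rounds and any comparators $(u_t)_{t\in\mathcal I}$ in $\Theta$ with path length $P$, put $Y_t=\langle g_t,\theta_t-u_t\rangle$. Then, for every $0<\alpha\le1/(4GS)$,*
$$
\sum_{t\in\mathcal I}\big(Y_t-\alpha Y_t^2\big)\le O\left(\frac h\alpha+\Big(\frac{h^2G^2P^2|\mathcal I|}{\alpha}\Big)^{1/3}\right).
$$

**Discussion of Theorem 1.** The estimator has no discount factor and does not use $\alpha$, $P$ or $\mathcal I$. Its operation count matches that of discounted mirror descent. Its memory is larger by a factor of at most $O(\log d)$, and by only a constant when $d$ is polylogarithmic in $T$.

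The theorem also applies beyond bandits. Let $g_t=\nabla f_t(\theta_t)$, where $f_t$ is $\alpha_0$-exp-concave on $\Theta$ with gradients bounded by $G$. Lemma 3 of Hazan et al. (2007) states that $f_t(\theta_t)-f_t(u_t)\le Y_t-\alpha Y_t^2$ for $\alpha=\frac14\min\{\alpha_0,1/(8GS)\}$. Hence the static regret on every interval is
$$
O\big((GS+\alpha_0^{-1})\,d\log^4T\big).
$$
For fixed $G$ and $\alpha_0$, the dynamic regret is $\widetilde O(d+d^{2/3}P^{2/3}T^{1/3})$, matching Wang et al. (2026). This removes both the growing overhead and the factor $T^\epsilon$ from the exp-concave guarantee of Lu and Hazan (2022). The proof is in Appendix A.

**Proof sketch of Theorem 1.**

**1) The potential grows slowly.** An admissible input raises $\sum_j\Phi(A_j)$ by at most $1/4$, and a restart raises it by at most $1$. Encoding rounds upward in the semidefinite order, so it cannot raise the potential.

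**2) A small potential balances every window.** It forces $\|b_j\|_{H_j^{-1}}^2$ to be a small fraction of $\lambda$. This yields the regret bound. It also makes $A_j$ comparable to a block-diagonal matrix that grows with time and with the length of the window.

**3) Encoding is rare.** Each overflow certifies that a determinant has doubled. A window is therefore encoded at most $N$ times, and a precision of $O(\log d+\log\log T)$ bits suffices.

**4) The cost of ill-conditioning telescopes.** Digit $j$ takes about $n^2\log(1/\varepsilon)+n\log|\det U_j|$ bits. The product of the determinants is $\det L_J/\det L_0$. All levels together thus pay for ill-conditioning only once.

### 4.2 Action Selection

Fix an exploration parameter $\eta>0$. Let $\hat x_t\in\arg\max_{x\in\mathcal X_t}x^\top\theta_t$, and define
$$
\Delta_t(x)=(\hat x_t-x)^\top\theta_t,\qquad \phi_t(x)=\frac{x-\hat x_t}{\sqrt{1+\eta\Delta_t(x)}} .
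$$
We compute a distribution $\pi_t$ on $\mathcal X_t$ such that
$$
\langle\phi_t(x),v\rangle^2\le2d\,\mathbb E_{x'\sim\pi_t}\langle\phi_t(x'),v\rangle^2\qquad\text{for all }x\in\mathcal X_t,\ v\in\mathbb R^d. \tag{7}
$$
This is a factor-two G-optimal design in the span of the vectors $\phi_t(x)$. Frank–Wolfe with the Kumar–Yıldırım initialization finds one in $O(d\log d)$ iterations, regardless of the scale of the vectors (Todd, 2016, Chapter 3). The cost is $O(|\mathcal X_t|d^3\log d)$ operations, independent of $T$ and $\eta$, and nothing is carried to the next round.

> **Algorithm 1: `Radix-GLB`**
>
> **Input:** horizon $T$, bounds $S$ and $R$, exploration parameter $\eta$.
>
> Initialize the radix estimator with $G=R$. For $t=1,\dots,T$:
>
> 1. Obtain $\theta_t$, observe $\mathcal X_t$, and compute $\pi_t$ satisfying (7).
> 2. Draw $x\sim\pi_t$. With probability $\frac1{2(1+\eta\Delta_t(x))}$, accept it and play $x_t=x$. Otherwise play $x_t=\hat x_t$.
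> 3. Observe $r_t$ and send $g_t=(\mu(x_t^\top\theta_t)-r_t)x_t$ to the estimator.

### 4.3 Dynamic Regret Bound under Piecewise-Stationary Setting

Write $\beta=1+4RS$ and fix $\delta\in(0,1)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $\mathsf E=\beta\big(h(\Gamma_T+1)+\ln(2/\delta)\big)$. For any $\eta>0$, with probability at least $1-\delta$, `Radix-GLB` satisfies*
$$
\mathrm{Reg}_T\le O\Big(\frac{k_\mu T}\eta+\frac{\eta\,d\,k_\mu}{c_\mu}\,\mathsf E+R\ln\frac2\delta\Big). \tag{8}
$$
*If $\Gamma_T$ denotes a known upper bound on the number of changes, the choice $\eta=\sqrt{c_\mu T/(d\,\mathsf E)}$ gives*
$$
\mathrm{Reg}_T=\widetilde O\Big(\frac{k_\mu}{\sqrt{c_\mu}}\,d\sqrt{(\Gamma_T+1)T}\Big).
$$

**Discussion of Theorem 2.** Stationary logistic bandits with constant $S$ have minimax regret $\Omega(d\sqrt T)$ when $T\gtrsim d^2$ (Abeille et al., 2021). Using an independent hard instance on each of $\Gamma_T+1$ equal segments gives $\Omega(d\sqrt{(\Gamma_T+1)T})$ when $T\gtrsim d^2(\Gamma_T+1)$. Theorem 2 matches this up to logarithms.

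For $\Gamma_T\ge1$, put $\varrho=k_\mu^2d^2\Gamma_T/(c_\mu T)$. The leading bound of Lee and Oh (2026) is $\widetilde O(T\varrho^{1/3})$, and ours is $\widetilde O(T\varrho^{1/2})$. The rate is thus better throughout the nontrivial range $\varrho<1$.

They also ask whether an online estimator can improve their dependence on $c_\mu$, given the curvature-free leading term of Wang et al. (2023). The weighted AM–GM inequality gives
$$
k_\mu c_\mu^{-1/2}d\sqrt{\Gamma_TT}\le d^{2/3}\Gamma_T^{1/3}T^{2/3}+k_\mu^4c_\mu^{-2}d^2\Gamma_T ,
$$
so Theorem 2 recovers that leading term as well. The proof is in Appendix B.

### 4.4 Dynamic Regret Bound under Drifting Setting

**Theorem 3.** *Under the same assumptions, (8) also holds with*
$$
\mathsf E=\beta\big(h+\ln(2/\delta)\big)+\big(\beta h^2R^2P_T^2T\big)^{1/3}.
$$
*If $P_T$ denotes a known upper bound on the path length, the choice $\eta=\sqrt{c_\mu T/(d\,\mathsf E)}$ gives*
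$$
\mathrm{Reg}_T=\widetilde O\Big(\frac{k_\mu}{\sqrt{c_\mu}}\big(d\sqrt T+d^{5/6}P_T^{1/3}T^{2/3}\big)\Big).
$$

**Discussion of Theorem 3.** Only $\eta$ differs between the two settings. The bound extends the rate of Hu et al. (2026) to nonlinear links and adaptive parameter paths, and it holds with high probability. The exponents of $P_T$ and $T$ match the linear-bandit lower bound of Cheung et al. (2019), but a factor $d^{1/6}$ remains. The proof is in Appendix B.

### 4.5 Memory Lower Bound

**Theorem 4.** *Let $d\ge2$. Consider a learner that carries at most $m$ bits between rounds. It may know the round index and use fresh randomness and unlimited computation. On some stationary instance with i.i.d. action sets of size two,*
$$
\mathbb E\,\mathrm{Reg}_T\ge\frac{c_\mu ST}{4d}\,4^{-m/(d-1)} .
$$

**Discussion of Theorem 4.** Expected regret at most $T^{1-\epsilon}$ requires $m\ge\frac{d-1}2\log_2\frac{c_\mu ST^\epsilon}{4d}$. For a fixed model, order $\log T$ bits are therefore necessary for any polynomially sublinear rate without changes. By Theorems 1 and 2, order $\log T$ bits suffice for the minimax rate with changes. The proof is in Appendix C.

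## 5 Conclusion

Piecewise-stationary GLBs with changing action sets can be learned at the minimax rate with per-round computation and a number of memory words that do not depend on the horizon. The reason is that the second-order statistics of nested windows fit into the digits of one running sum.

Several limitations remain. The exploration parameter is tuned with a budget on the amount of change, and the regret carries a factor $\log^2T$. The memory bounds differ by a factor of order $d\log d$. We have not optimized constants or run experiments.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- M. Abeille, L. Faury, C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.
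- D. Baby, Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. COLT, 2021.
- V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. Woodruff, S. Zhou. Near optimal linear algebra in the online and sliding window models. FOCS, 2020.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- W. C. Cheung, D. Simchi-Levi, R. Zhu. Learning to optimize under non-stationarity. AISTATS, 2019.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML, 2020.
- A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
- T. van Erven, W. Koolen. MetaGrad: Multiple learning rates in online learning. NeurIPS, 2016.
- L. Faury, Y. Russac, M. Abeille, C. Calauzènes. Regret bounds for generalized linear bandits under parameter drift. arXiv:2103.05750, 2021.
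- D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. ICML, 2009.
- Z. Hu, Y. Yao, J. Zhang, Z. Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.
- J. Lee, M.-h. Oh. Nonstationary generalized linear bandits with discounted online mirror descent. arXiv:2605.25590, 2026.
- Z. Lu, E. Hazan. On the computational efficiency of adaptive and dynamic regret minimization. arXiv:2207.00646, 2022.
- Y. Russac, L. Faury, O. Cappé, A. Garivier. Self-concordant analysis of generalized linear bandits with forgetting. AISTATS, 2021.
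- A. Sawarni, N. Das, S. Barman, G. Sinha. Generalized linear bandits with limited adaptivity. NeurIPS, 2024.
- M. Todd. *Minimum-Volume Ellipsoids: Theory and Algorithms*. SIAM, 2016.
- J. Wang, P. Zhao, Z.-H. Zhou. Revisiting weighted strategy for non-stationary parametric bandits. AISTATS, 2023.
- Y.-H. Wang, P. Zhao, Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.
- M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.
- Y.-J. Zhang, S.-A. Xu, P. Zhao, M. Sugiyama. Generalized linear bandits: Almost optimal regret with one-pass update. NeurIPS, 2025a.
- Y.-J. Zhang, P. Zhao, M. Sugiyama. Non-stationary online learning for curved losses: Improved dynamic regret via mixability. ICML, 2025b.
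- Y. Zhu, D. Foster, J. Langford, P. Mineiro. Contextual bandits with large action spaces: Made practical. ICML, 2022.

# Appendix

## A Proof of Theorem 1

### A.1 Main Proof of Theorem 1

For a set of at most $T$ inputs of norm at most $1/3$, define the exact statistics
$$
H^\circ=\lambda I+\sum_ia_ia_i^\top,\qquad b^\circ=\sum_ia_i,\qquad A^\circ=\begin{pmatrix}H^\circ&b^\circ\\b^{\circ\top}&\lambda\end{pmatrix},\qquad V=\begin{pmatrix}H^\circ&0\\0&\lambda\end{pmatrix}.
$$
A subscript $j$ refers to the inputs since the last restart of level $j$. Thus $V_j$ increases between restarts, and $V_j\preceq V_{j-1}$ for $j\ge2$. We use four lemmas, which are proved in Subsection A.2.

**Lemma A.1 (One-step inequality).** *If $A\succ0$, $H\succeq\lambda I$, $c\le2\lambda$ and $\|a\|\le1/3$, then*
$$
\Phi(A+E(a))\le\Phi(A)\big(1+\tfrac14a^\top H^{-1}b\big).
$$

**Lemma A.2 (Balance).** *If $0\preceq A-A^\circ\preceq V/16$ and $\Phi(A)\le T^3$, then*
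$$
\|b^\circ\|_{(H^\circ)^{-1}}^2\le\lambda/4\qquad\text{and}\qquad V/2\preceq A\preceq2V .
$$

**Lemma A.3 (Encoding).** *Suppose that $L$ is invertible, $W$ is symmetric with $\|W\|\le16$, and $0\prec L^\top AL\preceq64I$. Let $(U,Z)$ be given by (4). Then $U$ is invertible, and the matrices $W',A'$ decoded by (3) satisfy*
$$
I/2\preceq W'\preceq2I,\qquad A\preceq A'\preceq(1+4n\varepsilon)A .
$$
*Moreover, $16^n|\det U|\ge1$, and the digit has a self-delimiting code of length*
$$
O\big(n^2\log(1/\varepsilon)+n\log(16^n|\det U|)\big).
$$

**Lemma A.4 (Invariants).** *Let $a_1,\dots,a_k$ be admissible, where $0\le k\le T$. Then every encoding through sweep $k$ meets the hypotheses of Lemma A.3. After that sweep, for all $j$,*
$$
0\preceq A_j-A_j^\circ\preceq V_j/16,\qquad\|W_j\|\le16,\qquad\sum_{i=1}^J\Phi(A_i)\le(J+1)(k+1)\le T^3 .
$$
*Every window completed by step $k$ satisfies $\|b^\circ\|_{(H^\circ)^{-1}}^2\le\lambda/4$.*

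*Proof of Theorem 1.* By rescaling, assume $G=S=1$.

**Step 1: All inputs are admissible.** Suppose that the previous inputs of a copy were admissible. Lemmas A.4 and A.2 give $A_j\succ0$, $H_j\succeq\lambda I$ and $c_j\le2\lambda$. Hence
$$
\|H_j^{-1}b_j\|^2\le b_j^\top H_j^{-1}b_j/\lambda\le2,
$$
and so $\|p\|\le2T^3$. Also $\|p-\tilde p\|\le J\zeta\sqrt D\le1$.

We have $\|\tilde g\|\le1$, so $\|a\|\le\|\tilde a\|\le\sqrt2/5<1/3$. In the first two cases of (5), $\langle\tilde a,\tilde p\rangle=0$. In the third case $\langle\tilde g,w\rangle\ge0$, so
$$
5\langle\tilde a,\tilde p\rangle=(p''-\|p'\|)\langle\tilde g,w\rangle\le0 .
$$
Therefore $\langle a,p\rangle\le\frac13+2T^3\zeta\sqrt D\le1$, and the new input is admissible.

For $\|u\|\le1$, the third case has $\langle w,w-u\rangle\ge0$. Thus, in all three cases,
$$
\langle\bar g,w-u\rangle\le\langle\tilde g,w-u\rangle=5\langle\tilde a,(u,1)\rangle. \tag{9}
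$$

**Step 2: Intervals of steps.** Any interval $\mathcal K$ of steps is the disjoint union of the maximal windows that it contains. There are at most $2\Lambda$ of these per level, including level 1 because $\Lambda^J>T$. On each, Lemma A.4 gives $|\langle b^\circ,v\rangle|\le\frac12\sqrt\lambda\,\|v\|_{H^\circ}$. Cauchy–Schwarz over at most $2\Lambda J$ windows yields, for every $v\in\mathbb R^D$,
$$
\Big\langle\sum_{k\in\mathcal K}a_k,v\Big\rangle^2\le\frac{h_0}4\Big(h_0\|v\|^2+\sum_{k\in\mathcal K}\langle a_k,v\rangle^2\Big). \tag{10}
$$
Apply (10) to unit vectors when $|\mathcal K|\ge h_0$, and use the triangle inequality otherwise. This gives
$$
\Big\|\sum_{k\in\mathcal K}a_k\Big\|\le\sqrt{h_0|\mathcal K|}. \tag{11}
$$

**Step 3: Regret.** Let $f(y)=y-\alpha y^2$. Since $\alpha\le1/4$, this function is concave, nondecreasing and 2-Lipschitz on $[-2,2]$. We first prove that
$$
\sum_{t\in\mathcal I}f(Y_t)\le O\big(h/\alpha+\alpha|\mathcal I|P^2\big). \tag{12}
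$$
At most $2J$ rounds of $\mathcal I$ lie outside the complete batches contained in $\mathcal I$. They contribute at most $4J$.

Fix one copy and number its complete batches in $\mathcal I$ as $k=1,\dots,K$. These are consecutive steps of that copy, and $KJ\le|\mathcal I|$. Assume $K\ge1$. For batch $k$, let $y_k$ be the average of $Y_t$ and let $P_k$ be the path length within the batch. Let $v_k=(u,1)$, where $u$ is the first comparator of the batch.

Put $z_k=5\langle a_k,v_k\rangle\in[-2,2]$. By (9), and accounting for the two roundings,
$$
y_k\le z_k+P_k+10\zeta\sqrt D\le z_k+P_k+1/T .
$$
By Jensen's inequality, these batches contribute at most
$$
J\sum_kf(y_k)\le J\sum_kf(z_k)+2JP+2. \tag{13}
$$

Write $z_k=\bar z_k+\xi_k$, where $\bar z_k=5\langle a_k,v_1\rangle$. Then $|\xi_k|\le2P$. Inequality (10) with $v=5v_1$ gives
$$
\sum_k\bar z_k\le4h_0+\frac12\sqrt{h_0\sum_k\bar z_k^2}\le4h_0+\frac{h_0}{8\alpha}+\frac\alpha2\sum_k\bar z_k^2 .
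$$
Summation by parts and (11) give
$$
\sum_k\xi_k=5\sum_{k=2}^K\Big\langle\sum_{i=k}^Ka_i,\ v_k-v_{k-1}\Big\rangle\le5P\sqrt{h_0K}.
$$
Since $z_k^2\ge\bar z_k^2/2-\xi_k^2$, it follows that
$$
\sum_kf(z_k)\le4h_0+\frac{h_0}{8\alpha}+5P\sqrt{h_0K}+4\alpha KP^2 .
$$
Substitute this into (13), use $P\le P\sqrt{h_0K}\le h_0/\alpha+\alpha KP^2$, and add the two copies. This proves (12), and hence the regret bound when $P=0$.

For $P>0$, fix an integer $q\ge1$. Let $P(t)$ be the path length from the start of $\mathcal I$ to round $t$, and group the rounds by the value of $\lfloor qP(t)/P\rfloor$. This gives at most $q+1$ intervals, each with path length at most $P/q$. Summing (12) over them gives $O(qh/\alpha+\alpha|\mathcal I|P^2/q^2)$. Taking $q=\lceil(\alpha^2|\mathcal I|P^2/h)^{1/3}\rceil$ proves the regret bound.

**Step 4: Memory.** After any sweep, $A_j\succeq\lambda I/2$ and $L_j^\top A_jL_j=W_j\preceq16I$. Hence $\|L_j\|\le1$, and
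$$
\sum_{j=1}^J\log_2|\det U_j|=\log_2\frac{|\det L_J|}{\det L_0}\le5n\Lambda .
$$
By Lemma A.3, all digits together occupy $O\big(n^2(J\log(1/\varepsilon)+\Lambda)\big)$ bits.

A sweep in progress stores the old digits and a prefix of the new digits. It also stores the old and new pairs $(L_j,W_j)$ of one level. The entries of these pairs, and those of the root, are integer multiples of $\zeta^4\varepsilon^{2J}$. They have magnitude at most $17$, because $W_j^-$ is the previous $W_j$ plus $L_j^\top E(a)L_j$. They can therefore be stored exactly within the same bit budget. The counters, gradient sums, inputs and rounded terms of (1) take $O(d)$ further words.

Finally, $J=O(\Lambda/\log\Lambda)$ and $\log(1/\varepsilon)=O(\log n+\log\Lambda)$. The total is $O\big(n^2\Lambda(1+\log n/\log\Lambda)\big)$ bits, as claimed.

**Step 5: Computation.** Each round processes one level, which takes a constant number of products, inversions and factorizations of $n\times n$ matrices. The overflow test checks whether $16I-W_j^-\succeq0$ by elimination. This is $O(d^3)$ operations.

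No long integer is hidden in a digit. At the last encoding of level $j$, we had $I/2\preceq W_j\preceq2\lambda T\,L_j^\top L_j$, so $\|L_j^{-1}\|\le1/\zeta$. Hence $\|U_j\|\le\|L_{j-1}^{-1}\|\|L_j\|\le1/\zeta$, and each entry of $U_j$ and $Z_j$ fits in $O(1)$ words. ∎

### A.2 Proofs of Lemmas for Theorem 1

#### A.2.1 Proof of Lemma A.1

Put $y=a^\top H^{-1}b$ and $\ell=a^\top H^{-1}a\le1/(9\lambda)$. Since $A\succ0$, we have $b^\top H^{-1}b<c\le2\lambda$. Thus $y^2\le2/9$, and so $|y|\le1/2$. The Sherman–Morrison formula and the determinant lemma give
$$
s(A)-s(A+E(a))=\frac{2y+\ell-y^2}{1+\ell},\qquad\frac{\det(H+aa^\top)}{\det H}=1+\ell .
$$
Using $\ln(1+\ell)\ge\ell/(1+\ell)$,
$$
8\ln\frac{\Phi(A+E(a))}{\Phi(A)}=\frac{2y+\ell-y^2}{1+\ell}-2\ln(1+\ell)\le2y-\frac{y^2+\ell(1+2y)}{1+\ell}\le2y-\frac{y^2}2 .
$$
Divide by 8 and apply $x-x^2\le\ln(1+x)$, valid for $x\ge-1/2$, at $x=y/4$. ∎

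#### A.2.2 Proof of Lemma A.2

We have $0\prec H\preceq\frac{17}{16}(\lambda+T/9)I\preceq\lambda TI$. The assumption on $\Phi(A)$ therefore gives
$$
\lambda-s(A)\le24\ln T+2D\ln T\le14D\Lambda\le\lambda/8 .
$$
Let $q=\|b^\circ\|_{(H^\circ)^{-1}}^2$. By (2),
$$
\tfrac78\lambda\le s(A)\le s(A^\circ+V/16)=\tfrac{17}{16}\lambda-\tfrac{16}{17}q ,
$$
so $q\le\frac{51}{256}\lambda\le\lambda/4$.

The matrix $V^{-1/2}A^\circ V^{-1/2}$ has identity diagonal blocks and an off-diagonal block of norm $\sqrt{q/\lambda}\le1/2$. Hence $V/2\preceq A^\circ\preceq3V/2$, which gives the second claim. ∎

#### A.2.3 Proof of Lemma A.3

*Accuracy.* The matrix $M^{1/2}F$ is orthogonal, and $\|M^{1/2}(U-F)\|\le8n\varepsilon\le1/16$. The singular values of $M^{1/2}U$ thus lie in $[15/16,17/16]$. In particular, $U$ is invertible and
$$
I/2\preceq U^\top MU\preceq3I/2 .
$$
The rounding error in $Z$ is symmetric and has norm at most $n\varepsilon$. Since $W'=U^\top WU-Z$,
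$$
0\preceq W'-U^\top MU\preceq2n\varepsilon I\preceq4n\varepsilon\,U^\top MU .
$$
This proves the bounds on $W'$. The bounds on $A'$ follow because $U^\top MU=(LU)^\top A(LU)$ and $W'=(LU)^\top A'(LU)$.

*Code length.* Let $\rho_k^2$ be the $k$th Cholesky pivot. Column $k$ of $F$ is the pivot column of the current Schur complement divided by $\rho_k$, padded with zeros. No entry of a positive definite matrix exceeds its largest diagonal entry in magnitude. Hence $|U_{ik}|\le|F_{ik}|\le\rho_k$.

Every Schur complement of $M^{-1}\succeq I/64$ is also at least $I/64$. Therefore $\gamma_k:=\log_2(8\rho_k)\ge0$. Since $\|W-M\|\le80$, we also have $|Z_{ik}|\le80n\rho_i\rho_k+n\varepsilon$.

The $(i,k)$ entries of $U/\varepsilon$ and $Z/\varepsilon$ are thus integers of magnitude at most $(2n/\varepsilon)2^{\gamma_i+\gamma_k}$. An integer $z$ has a self-delimiting code of length $O(\log(2+|z|))$. The digit therefore takes $O(n^2\log(1/\varepsilon)+n\sum_k\gamma_k)$ bits.

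Finally, $F$ is a row permutation of a triangular matrix with diagonal $(\rho_k)$, and $|\det U|/|\det F|=|\det(M^{1/2}U)|\ge2^{-n}$. Hence
$$
0\le\sum_k\gamma_k=\log_2(8^n|\det F|)\le\log_2(16^n|\det U|).\qquad∎
$$

#### A.2.4 Proof of Lemma A.4

First, $(J+1)(k+1)\le(T+1)^2\le T^3$, because $J\le\Lambda+1\le T$ and $T\ge4$.

Let $\nu_j$ count the encodings of level $j$ since its last restart, including the one at the restart. We use induction on $k$, with the stronger invariant
$$
0\preceq A_j-A_j^\circ\preceq8n\varepsilon\nu_jV_j,\qquad\nu_j\le N. \tag{14}
$$
This implies the stated error bound, since $8n\varepsilon N\le1/16$. For $k=0$ every level restarts, and only parts (iii) and (iv) below are needed.

*(i) Adding the input.* By induction and Lemma A.2, each $A_j$ meets the hypotheses of Lemma A.1. By (3), $A_j^-=A_j+E(a_k)$. Hence
$$
\sum_j\Phi(A_j^-)\le\sum_j\Phi(A_j)+\tfrac14\langle a_k,p_k\rangle\le(J+1)k+\tfrac14 .
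$$
The errors $A_j-A_j^\circ$ are unchanged and the matrices $V_j$ increase, so (14) persists. Lemma A.2 now gives the claimed bound for every window ending at step $k$. It also gives, before any restart,
$$
V_j/2\preceq A_j^-\preceq2V_j. \tag{15}
$$

*(ii) Counting encodings.* Suppose that level $i$ overflows in this sweep. Let $V_i'$ be the value of $V_i$ just after its previous encoding. The matrix $L_i$ has not changed since then, because encoding any earlier level also encodes level $i$.

At that encoding, $W_i\preceq2I$ and $V_i'\preceq2A_i$, so $L_i^\top V_i'L_i\preceq4I$. Now (15) and $\|W_i^-\|>16$ give $\|L_i^\top V_iL_i\|>8$. Thus $V_i$ exceeds $2V_i'$ in some direction. Since also $V_i\succeq V_i'$, we get $\det V_i\ge2\det V_i'$.

The same argument applies to earlier overflows. Within a window, $1\le\lambda^{-n}\det V_i\le T^D$, so level $i$ overflows at most $D\Lambda$ times in that window.

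A restart of a level $i\le j$ is also a restart of level $j$. Therefore every encoding of level $j$ between its restarts is caused by an overflow at some level $i\le j$. A window of level $j$ lies inside one window of each such level. Hence $\nu_j\le1+JD\Lambda=N$, including any encoding in the present sweep.

*(iii) Validity of the encodings.* From now on, $V_j$ refers to the windows after the restarts of this sweep. Let $B_j$ be the target of level $j$. Either $B_j=\lambda I=V_j$, or (15) applies. In both cases $V_j/2\preceq B_j\preceq2V_j$.

We show by induction on $j$ that the new matrices satisfy $A_j\succeq B_j$ and $\|W_j\|\le16$. If level $j$ is not encoded, this holds because $A_j=A_j^-$ and the level did not overflow. If it is encoded, it follows from Lemma A.3, once we check the hypotheses.

For $j=1$, we have $\|W_0\|\le\zeta^2T\le16$ and $L_0^\top B_1L_0\preceq2\zeta^2\lambda TI\preceq64I$. For $j\ge2$,
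$$
B_j\preceq2V_j\preceq2V_{j-1}\preceq4B_{j-1}\preceq4A_{j-1},
$$
so $L_{j-1}^\top B_jL_{j-1}\preceq4W_{j-1}\preceq64I$.

*(iv) Restoring the invariants.* Each encoding adds to its target a matrix between $0$ and $4n\varepsilon B_j\preceq8n\varepsilon V_j$. A restart resets the earlier error to zero. This proves (14).

By (2), $\Phi(A_j)\le\Phi(B_j)$. Each restarted target has potential $1$, so the sweep raises the total potential by at most $J$. The total is therefore at most $(J+1)(k+1)$. ∎

## B Proofs of Theorems 2 and 3

### B.1 Main Proof of Theorems 2 and 3

Let $\mathbb E_t$ denote expectation given the earlier rounds, $\mathcal X_t$ and $\theta_t^\star$. Define
$$
Y_t=\langle g_t,\theta_t-\theta_t^\star\rangle,\qquad Q_t=\mathbb E_tY_t,\qquad\mathcal E_t=\mathbb E_t\big(x_t^\top(\theta_t-\theta_t^\star)\big)^2 .
$$

**Lemma B.1 (Exploration).** $\ \mathbb E_t(x_t^\star-x_t)^\top\theta_t^\star\le2/\eta+3\eta d\,\mathcal E_t$.

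**Lemma B.2 (Moments).** $\ c_\mu\mathcal E_t\le Q_t$ *and* $\mathbb E_tY_t^2\le\beta Q_t$.

*Proof of Theorems 2 and 3.* Take $\alpha=1/(2\beta)\le1/(4RS)$ and $f(y)=y-\alpha y^2$. Since $|Y_t|\le2RS\le\beta/2$, we have $|f(Y_t)|\le\frac54|Y_t|$. Lemma B.2 then gives
$$
\mathbb E_tf(Y_t)\ge Q_t/2,\qquad\mathbb E_tf(Y_t)^2\le2\beta Q_t .
$$
Using $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$
\mathbb E_t\exp\Big(-\frac{f(Y_t)}{8\beta}\Big)\le1-\frac{Q_t}{32\beta}\le\exp\Big(-\frac{Q_t}{32\beta}\Big).
$$
Iterate this bound and apply Markov's inequality. With probability at least $1-\delta/2$,
$$
\sum_tQ_t\le4\sum_tf(Y_t)+32\beta\ln(2/\delta). \tag{16}
$$

The regret $\mathrm{reg}_t$ of round $t$ lies in $[0,R]$, and $e^x\le1+2x$ on $[0,1]$. The same argument shows that, with probability at least $1-\delta/2$,
$$
\mathrm{Reg}_T\le2\sum_t\mathbb E_t\,\mathrm{reg}_t+R\ln(2/\delta).
$$
Also $\mathrm{reg}_t\le k_\mu(x_t^\star-x_t)^\top\theta_t^\star$. On both events, the two lemmas and (16) give
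$$
\mathrm{Reg}_T\le\frac{4k_\mu T}\eta+\frac{6\eta dk_\mu}{c_\mu}\Big(4\sum_tf(Y_t)+32\beta\ln\frac2\delta\Big)+R\ln\frac2\delta. \tag{17}
$$

Theorem 1 holds for every sequence, so we may apply it to the realized gradients with $G=R$ and $u_t=\theta_t^\star$. Applying it to each stationary segment gives
$$
\sum_tf(Y_t)\le O\big(\beta h(\Gamma_T+1)\big).
$$
Applying it to the whole horizon gives
$$
\sum_tf(Y_t)\le O\big(\beta h+(\beta h^2R^2P_T^2T)^{1/3}\big).
$$
Substituting into (17) proves (8) in both settings. For $\eta=\sqrt{c_\mu T/(d\,\mathsf E)}$, the bound becomes $O\big(k_\mu\sqrt{dT\,\mathsf E/c_\mu}+R\ln(2/\delta)\big)$. The tuned rates follow from $h=O(d\log^4T)$. ∎

### B.2 Proofs of Lemmas for Theorems 2 and 3

#### B.2.1 Proof of Lemma B.1

Let $v=\theta_t^\star-\theta_t$, and let $\mathcal A$ be the event that the sampled action is accepted. Its conditional probability is at most $1/2$, and $x_t=\hat x_t$ outside $\mathcal A$. Therefore
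$$
\tfrac12\mathbb E_{x\sim\pi_t}\langle\phi_t(x),v\rangle^2=\mathbb E_t\langle x_t-\hat x_t,v\rangle^2\le2\mathbb E_t\big[\langle x_t,v\rangle^2\mathbf 1_{\mathcal A}\big]+2\mathbb P_t(\mathcal A^c)\langle\hat x_t,v\rangle^2=2\mathcal E_t. \tag{18}
$$
Decompose
$$
(x_t^\star-x_t)^\top\theta_t^\star=\big[\langle x_t^\star-\hat x_t,v\rangle-\Delta_t(x_t^\star)\big]+\Delta_t(x_t)+\langle\hat x_t-x_t,v\rangle .
$$
By (7), (18) and AM–GM,
$$
\langle x_t^\star-\hat x_t,v\rangle\le\sqrt{8d\,\mathcal E_t\,(1+\eta\Delta_t(x_t^\star))}\le\frac1\eta+\Delta_t(x_t^\star)+2\eta d\,\mathcal E_t .
$$
The acceptance rule gives $\mathbb E_t\Delta_t(x_t)\le1/(2\eta)$. By (18), the last term has expectation at most $\sqrt{2\mathcal E_t}\le1/(2\eta)+\eta\mathcal E_t$. Adding the three bounds proves the lemma. ∎

#### B.2.2 Proof of Lemma B.2

Condition also on $x_t$. Put $z=x_t^\top\theta_t$, $z^\star=x_t^\top\theta_t^\star$ and
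$$
q=(\mu(z)-\mu(z^\star))(z-z^\star)\ge c_\mu(z-z^\star)^2 .
$$
Then $Y_t=(\mu(z)-r_t)(z-z^\star)$ has mean $q$ and second moment $\mu'(z^\star)(z-z^\star)^2+q^2$.

From $|\mu''|\le R\mu'$ we get $\mu'(z^\star+u)\ge\mu'(z^\star)e^{-R|u|}$. Integrating, and using $1-e^{-x}\ge x/(1+x)$ for $x\ge0$ together with $|z-z^\star|\le2S$,
$$
|\mu(z)-\mu(z^\star)|\ge\frac{\mu'(z^\star)|z-z^\star|}{1+2RS}.
$$
Hence $\mu'(z^\star)(z-z^\star)^2\le(1+2RS)q$. Since $q\le2RS$, the second moment is at most $\beta q$. Averaging over $x_t$ proves both claims. ∎

## C Proof of Theorem 4

Let $u,z_1,\dots,z_T$ be independent and uniform on the unit sphere. Set $\theta_t^\star=Su$ and $\mathcal X_t=\{z_t,-z_t\}$. For any fixed unit vector $w$, the number $\kappa=\mathbb E|w^\top z_t|$ is the same, and $\kappa\ge\mathbb E(w^\top z_t)^2=1/d$.

Fix a round $t$. For each memory state $\sigma\in\{0,1\}^m$, write the mean action played from that state as $\kappa v_\sigma$. The mean is over $z_t$ and the fresh randomness, so $v_\sigma$ does not depend on $u$. Since $w^\top x_t\le|w^\top z_t|$ for every unit vector $w$, we have $\|v_\sigma\|\le1$. Given $u$ and the state $\sigma$, the expected regret of the round is at least
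$$
c_\mu S\kappa\,(1-u^\top v_\sigma).
$$

Put $\rho=2^{-m/(d-1)}$. If $1-u^\top v_\sigma\le\rho^2/2$, then the angle between $u$ and $v_\sigma$ is acute and has sine at most $\rho$. For a fixed $\sigma$, the probability of this event is at most
$$
\frac{\int_0^\rho y^{d-2}(1-y^2)^{-1/2}\,dy}{2\int_0^1y^{d-2}(1-y^2)^{-1/2}\,dy}\le\frac{\rho^{d-1}}2 ,
$$
where the inequality follows by substituting $y=\rho y'$ in the numerator.

By a union bound over the $2^m$ states, with probability at least $1/2$ every state has $1-u^\top v_\sigma>\rho^2/2$. The expected regret of the round is therefore at least $c_\mu S\rho^2/(4d)$. Sum over $t$, and fix a value of $u$ whose expected regret is at least the average. ∎
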